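# Curvature and the exact range of inertia in a proximal method for bilevel monotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial proximal method of Balhag, Mazgouri and Théra converges for inertia $\alpha<1/3$ under a summability condition on the Fitzpatrick transform of the lower level bifunction. We keep this condition and determine how far $1/3$ can be raised when the step size $\lambda$ is constant and the upper level minimizes a differentiable convex function. Suppose that the dimension is finite and that, at some nondegenerate solution, the lower level solution set has curvature at most $\kappa$, weighted by the gradient of the objective. Then bounded trajectories converge whenever $0\le\alpha<1$ and
$$\lambda\kappa(3\alpha-1)<(1-\alpha)^2 .$$
If $\alpha<1$ violates this inequality, even with equality, then every nondecreasing, unbounded, subexponential penalty sequence admits a counterexample in $\mathbb R^5$ with a linear objective. Its iterates accumulate on a whole segment. A counterexample with a saddle point constraint exists in $\mathbb R^5\times\mathbb R^5$. In infinite dimension, convergence can fail for every $\alpha\in(1/3,1)$ even at zero curvature, while a uniform version of the summability condition restores weak convergence of bounded trajectories for all $\alpha<1$.

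---

Consider a real Hilbert space $H$, a nonempty closed convex set $K\subset H$ and two monotone bifunctions $f,g:K\times K\to\mathbb R$. The equilibria of $f$ in the sense of [8] form the set
$$S_f:=\{u\in K: f(u,y)\ge0\ \ \forall y\in K\}.$$
The bilevel equilibrium problem asks for $\bar x\in S_f$ such that
$$g(\bar x,y)\ge0\qquad\forall y\in S_f. \tag{BEP}$$
Its solution set is denoted by $S$.

Proximal penalization methods for (BEP) go back to Moudafi [20] and to Chbani and Riahi [14]. Balhag, Mazgouri and Théra [7] combined them with the extrapolation step of Alvarez and Attouch [2], as follows.

---

**Algorithm (IPA)** [7].

**Initialization:** Fix $\alpha\in[0,1]$, positive sequences $\{\lambda_n\}$ and $\{\beta_n\}$, and $x_0,x_1\in K$.

**Iterative step:** For $n\ge1$, put $y_n:=x_n+\alpha(x_n-x_{n-1})$ and let $x_{n+1}\in K$ solve
$$\beta_nf(x_{n+1},y)+g(x_{n+1},y)+\frac1{\lambda_n}\langle x_{n+1}-y_n,y-x_{n+1}\rangle\ge0\qquad\forall y\in K. \tag{1}$$

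---

Their analysis uses the Fitzpatrick transform $\mathcal F_f$ through a condition modelled on [4]:
$$\sum_{n\ge1}\lambda_n\beta_n\Big[\mathcal F_f\Big(u,\frac{2p}{\beta_n}\Big)-\sigma_{S_f}\Big(\frac{2p}{\beta_n}\Big)\Big]<+\infty\qquad\forall u\in S_f,\ \forall p\in N_{S_f}(u). \tag{F}$$
Under (F) and a qualification condition, they obtain weak convergence when $\liminf\lambda_n>0$, $\beta_n\to+\infty$ and $\alpha<1/3$. Later splitting variants do not enlarge this range: [6] requires $\alpha<(\sqrt3-1)/4$, and [19] averages the last two iterates instead of extrapolating. Related inertial penalty schemes for monotone inclusions appear in [12].

For a general monotone $g$, a plane rotation rules out every $\alpha>1/3$ (Remark 1). On the other hand, Alvarez [1] showed that every $\alpha<1$ is admissible for minimizing one convex function with a constant step. Large inertia is also available in proximal-gradient schemes when both levels are convex minimization problems [9, 13].

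Between these cases lies the selection of a best equilibrium, where a convex function $\varphi$ is minimized over $S_f$ and $f$ is only monotone. The saddle point constraints discussed in [7] are a typical instance. Boţ, Chenchene and Hulett [10, 11] recently treated such problems by other schemes, under conditions of type (F). To our knowledge, the admissible inertia of (IPA) for this class has not been determined.

For a constant step $\lambda$, the answer involves a quantity absent from the hypotheses of [7], namely the curvature $\kappa$ of $S_f$ at a solution $u$. If $u$ is a smooth boundary point and $\nabla\varphi(u)\neq0$, then $\kappa$ is $\|\nabla\varphi(u)\|$ times the largest principal curvature. The criterion is
$$\lambda\kappa\,(3\alpha-1)<(1-\alpha)^2. \tag{2}$$
More precisely, assuming (F), $\beta_n\to+\infty$ and $0\le\alpha<1$, we prove the following.

- In finite dimension, (2) at one nondegenerate solution makes every bounded trajectory converge (Theorem 1).
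- If (2) fails, there is a counterexample in $\mathbb R^5$ for every nondecreasing subexponential penalty sequence, for instance $\beta_n=n^b$ with any $b>0$ (Theorem 3). In $\mathbb R^{10}$, the constraint can be a saddle point problem (Corollary 3).
- In infinite dimension, even zero curvature does not allow any $\alpha>1/3$ (Theorem 4). If (F) holds uniformly on bounded sets, however, bounded trajectories converge weakly for all $\alpha<1$ (Theorem 2).

The algebraic form of (2) has a precedent. The results of [3, 18] give the same inequality for the resolvent of a $\frac1{2\kappa}$-cocoercive operator, and [5] treats a gradient plus a cocoercive operator in continuous time. Here no cocoercivity is assumed: the geometry of $S_f$ supplies a substitute along the trajectory. Our definition of curvature uses the $\mathcal U$-Lagrangian of [17]. For the counterexamples we prescribe an orbit built on roots of unity and then interpolate, as is done for heavy-ball cycles in [15]. The use of skew-symmetric saddle functions to represent monotone operators is due to Krauss [16].

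## 1. Background and technical lemmata

A bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ on $K\times K$. It is an *equilibrium bifunction* if $f(x,x)=0$ and $f(x,\cdot)$ is convex and lower semicontinuous. It is *upper hemicontinuous* if each $f(\cdot,y)$ is upper semicontinuous along segments. We write $\sigma_C$ and $N_C$ for the support function and the normal cone of a set $C$, and
$$\mathcal F_f(u,q):=\sup_{y\in K}\{\langle q,y\rangle+f(y,u)\}.$$
The choice $y=u$ shows that the terms of (F) are nonnegative. We identify $\mathbb C$ with the Euclidean plane.

**Lemma 1** ([8]). *Let $f$ be a monotone, upper hemicontinuous equilibrium bifunction. Then $S_f=\{u\in K:f(y,u)\le0\ \forall y\in K\}$, so $S_f$ is closed and convex. If $g$ has the same properties, then (1) has exactly one solution.*

**Lemma 2** (Opial [21]). *Let $S\subset H$ be nonempty. If $\|x_n-u\|$ converges for each $u\in S$ and all weak cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

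**Definition 1.** Let $\dim H<\infty$, and let $u$ minimize a differentiable convex function $\varphi$ over a closed convex set $C$. We call $u$ *nondegenerate* if $-\nabla\varphi(u)$ lies in the relative interior of $N_C(u)$. Let $P$ be the orthogonal projection onto $T:=N_C(u)^\perp$. The *curvature* at $u$ is
$$\kappa(u):=\limsup_{h\to0,\ h\in T\setminus\{0\}}\ \frac2{\|h\|^2}\inf\{\langle\nabla\varphi(u),y-u\rangle:\ y\in C,\ P(y-u)=h\}, \tag{3}$$
with $\kappa(u):=0$ if $T=\{0\}$.

Nondegeneracy is the usual strict complementarity condition. Examples are given in Section 3.1.

For any sequence $\{x_n\}$, we set $v_n:=x_n-x_{n-1}$, $\delta_n:=\|v_n\|^2$ and
$$Dx_n:=-x_n+(1+\alpha)x_{n-1}-\alpha x_{n-2}=\alpha v_{n-1}-v_n .$$

**Lemma 3.** *Let $u\in H$ and $a_n:=\|x_n-u\|^2$. Then*
$$2\langle Dx_n,x_n-u\rangle\le\alpha(a_{n-1}-a_{n-2})-(a_n-a_{n-1})+2\alpha\delta_{n-1}-(1-\alpha)\delta_n, \tag{4}$$
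$$2\langle Dx_n,v_n\rangle\le\alpha\delta_{n-1}-(2-\alpha)\delta_n. \tag{5}$$

*Proof.* Use $2\langle v_n,x_n-u\rangle=a_n-a_{n-1}+\delta_n$ at the indices $n$ and $n-1$, together with $2\langle v_{n-1},v_n\rangle\le\delta_{n-1}+\delta_n$. ∎

**Remark 1.** For $x_n=e^{in\theta}$ we have $Dx_n=\mu(\theta)x_n$, where $\mu(\theta):=-1+(1+\alpha)e^{-i\theta}-\alpha e^{-2i\theta}$. As $\theta\to0$,
$$\operatorname{Re}\mu(\theta)=\tfrac12(3\alpha-1)\theta^2+O(\theta^4),\qquad|\mu(\theta)|^2=(1-\alpha)^2\theta^2+O(\theta^4). \tag{6}$$
So if $\alpha>1/3$ and $\theta>0$ is small, then $g(x,y)=\lambda^{-1}\langle\mu(\theta)x,y-x\rangle$ is monotone, and $e^{in\theta}$ is a trajectory of (IPA) with $f=0$ and $\lambda_n\equiv\lambda$.

The next lemma turns a prescribed orbit into a bifunction satisfying (F).

**Lemma 4.** *Let $C\subset K$ be nonempty, bounded, closed and convex sets. Let $x_n\in K$, and let $\{B_n\}$ be a bounded sequence in $H$. Assume that*

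1. *$\langle B_n-B_m,x_n-x_m\rangle\ge0$ for all $n,m$;*
2. *$\langle B_n,x_n\rangle>\sigma_C(B_n)$ for all $n$;*
3. *for each $q\in H$, $\langle q,x_n\rangle\le\sigma_C(q)$ for all large $n$.*

*Then there is a Lipschitz equilibrium bifunction $f$ with $f(x,y)=-f(y,x)$, $S_f=C$ and*
$$f(x_n,y)\ge\langle B_n,y-x_n\rangle\qquad\forall n,\ \forall y\in K. \tag{7}$$
*Moreover, for each $q\in H$ and all sufficiently small $s>0$,*
$$\sup_{u\in C}\mathcal F_f(u,sq)\le\sigma_C(sq). \tag{8}$$
*In particular, (F) holds whenever $\beta_n\to+\infty$.*

*Proof.* Put $m_n:=\langle B_n,x_n\rangle-\sigma_C(B_n)>0$ and
$$\Lambda:=\{q:\ \|q\|\le1,\ \langle q,x_n\rangle-\sigma_C(q)\le m_n\ \ \forall n\},\qquad\psi(y):=\sup_{q\in\Lambda}\{\langle q,y\rangle-\sigma_C(q)\}.$$
By assumption 3, each $q\in H$ satisfies $sq\in\Lambda$ for all small $s\ge0$. Hence $\psi$ is convex, $1$-Lipschitz, zero on $C$ and positive elsewhere. Also $\psi(x_n)\le m_n$.

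Consider the family $(z_j,\phi_j)$ made of the pairs $(x_n,\langle B_n,\cdot-x_n\rangle)$ and the pairs $(u,\psi)$ with $u\in C$. The functions $\phi_j$ are convex and have a common Lipschitz constant $M$. Assumption 1 and the properties of $\psi$ give $\phi_j(z_k)+\phi_k(z_j)\le0$ for all $j,k$. Define
$$h(x,y):=\sup_t\Big\{\sum_jt_j\phi_j(y)-M\Big\|x-\sum_jt_jz_j\Big\|\Big\},$$
where $t$ ranges over finitely supported probability vectors. Clearly $h(z_k,y)\ge\phi_k(y)$. With $\bar z=\sum_jt_jz_j$, we also have
$$\sum_jt_j\phi_j(z_k)\le-\sum_jt_j\phi_k(z_j)\le-\phi_k(\bar z)\le-\phi_k(x)+M\|x-\bar z\|,$$
so $h(x,z_k)\le-\phi_k(x)$. Thus $h$ is finite and $M$-Lipschitz in each variable. It is convex in $y$. It is concave in $x$ because the expression in braces is jointly concave in $(t,x)$.

Set $f(x,y):=\frac12(h(x,y)-h(y,x))$. This is a skew-symmetric equilibrium bifunction with $f(z_k,\cdot)\ge\phi_k$, which gives (7). For $u\in C$ we get $f(u,y)\ge\psi(y)$ and $f(y,u)\le-\psi(y)$. It follows that $S_f=C$ and that $\mathcal F_f(u,q)\le\sigma_C(q)$ for $q\in\Lambda$, which gives (8).

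Finally, each term of (F) is finite since $K$ is bounded, and by (8) only finitely many terms are nonzero. ∎

## 2. The main results

The following **standing assumptions** apply from now on.

- $f$ is a monotone, upper hemicontinuous equilibrium bifunction, and $C:=S_f$.
- $g(x,y)=\varphi(y)-\varphi(x)$, where $\varphi:H\to\mathbb R$ is convex and differentiable, and $\nabla\varphi$ is bounded on bounded sets.
- $S=\operatorname{argmin}_C\varphi$ is nonempty.
- $\lambda_n\equiv\lambda>0$, $\beta_n\to+\infty$ and $0\le\alpha<1$.

For $n\ge2$, $u\in C$ and $q\in N_C(u)$, put
$$\gamma_n:=\lambda\beta_{n-1},\qquad b_n:=Dx_n-\lambda\nabla\varphi(x_n),\qquad e_n(u,q):=\sup_{y\in K}\{\lambda\langle q,y-u\rangle+\gamma_nf(y,u)\}\ge0 .$$
Condition (F) says exactly that $\sum_ne_n(u,q)<+\infty$ for all such $u$ and $q$.

### 2.1. Convergence analysis

**Lemma 5.** *A sequence in $K$ is generated by (IPA) if and only if*
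$$\gamma_nf(x_n,y)\ge\langle b_n,y-x_n\rangle\qquad\forall n\ge2,\ \forall y\in K. \tag{9}$$
*In that case, for all $u\in C$ and $q\in N_C(u)$,*
$$\langle b_n,x_n-u\rangle\ge0, \tag{10}$$
$$\langle b_n,x_n-u\rangle\ge\lambda\langle q,x_n-u\rangle-e_n(u,q), \tag{11}$$
$$\lambda(\varphi(x_n)-\varphi(u))\le\langle Dx_n,x_n-u\rangle. \tag{12}$$
*If the sequence is also bounded, its weak cluster points lie in $C$.*

*Proof.* Note that $Dx_n=y_{n-1}-x_n$. Test the inequality (1) defining $x_n$ at $x_n+t(y-x_n)$, use the convexity of $f(x_n,\cdot)$, divide by $t$ and let $t\downarrow0$. This gives (9). The converse follows from the gradient inequality for $\varphi$.

Take $y=u$ in (9). Since $f(x_n,u)\le0$, we obtain (10), and the definition of $e_n$ gives (11). Inequality (12) follows from (10) and the gradient inequality.

If $\{x_n\}$ is bounded, so is $\{b_n\}$. Monotonicity and (9) then give $f(y,x_n)\le\gamma_n^{-1}\langle b_n,x_n-y\rangle\to0$ for each $y\in K$. We conclude by weak lower semicontinuity and Lemma 1. ∎

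The next lemma is the classical final step of [2, 7].

**Lemma 6.** *Under (F), a bounded trajectory with $\sum_n\delta_n<+\infty$ converges weakly to a point of $S$.*

*Proof.* Let $u\in S$. Inequality (11) with $q=-\nabla\varphi(u)$ and the monotonicity of $\nabla\varphi$ give $\langle Dx_n,x_n-u\rangle\ge-e_n(u,q)$. By (4),
$$[a_n-a_{n-1}]_+\le\alpha[a_{n-1}-a_{n-2}]_++2\alpha\delta_{n-1}+2e_n(u,q).$$
Since $\alpha<1$, the left side is summable, so $a_n$ converges. Since $Dx_n\to0$, Lemma 5 and (12) place every weak cluster point in $S$. Lemma 2 applies. ∎

#### 2.1.1. Convergence under a curvature bound

**Lemma 7.** *If $\dim H<\infty$, every bounded trajectory satisfies $v_n\to0$ and $d(x_n,S)\to0$.*

*Proof.* Any sequence of indices tending to infinity has a subsequence $\{n_j\}$ such that $x_{n_j+k}\to z_k\in C$ for every $k\in\mathbb Z$. The bounded sequence $\{z_k\}_{k\in\mathbb Z}$ inherits (12). Put
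$$E_k:=\lambda\varphi(z_k)+\tfrac\alpha2\|z_k-z_{k-1}\|^2.$$
Taking $u=z_{k-1}$ in (12) and using (5), we get
$$E_k+(1-\alpha)\|z_k-z_{k-1}\|^2\le E_{k-1}.$$
Hence $z_k-z_{k-1}\to0$ as $k\to-\infty$. Then (12) with $u\in S$ gives $E_k\to\lambda\min_C\varphi$ as $k\to-\infty$. Since $E_k$ is nonincreasing and never below this value, it is constant. Therefore $z_0=z_{-1}\in S$, which proves both claims. ∎

**Theorem 1.** *Assume that $\dim H<\infty$ and that (F) holds. Suppose that some nondegenerate $u\in S$ has finite curvature $\kappa=\kappa(u)$ satisfying (2). Then every bounded sequence generated by (IPA) converges to a point of $S$.*

*Proof.* Translate so that $u=0$, and put $p:=-\nabla\varphi(0)$ and $P^\perp:=I-P$. Choose $\ell>\lambda\kappa$ with $\ell(3\alpha-1)<(1-\alpha)^2$. Then choose $\kappa'>\kappa$ and $\varepsilon\in(0,1)$ with $\lambda\kappa'<(1-\varepsilon)\ell$. Set $s:=(1-\alpha)/\ell$.

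The convex function $\Phi(x):=\varphi(x)-\varphi(0)+\langle p,x\rangle$ is nonnegative. On $S$ it equals $\langle p,x\rangle\le0$, so $\Phi$ and $\nabla\Phi$ vanish there. Lemma 7 therefore gives
$$r_n:=b_n-\lambda p=Dx_n-\lambda\nabla\Phi(x_n)\to0 .$$

**Step 1: normal directions.** By nondegeneracy, there are $\rho>0$ and $q_1,\dots,q_m\in N_C(0)$ whose convex hull contains the ball of center $p$ and radius $\rho$ in $T^\perp$. Thus
$$\max_j\langle q_j,y\rangle\ge\langle p,y\rangle+\rho\|P^\perp y\|\qquad\forall y\in H.$$
In particular,
$$\rho\|P^\perp y\|\le-\langle p,y\rangle\qquad\forall y\in C. \tag{13}$$
Applying (11) to each $q_j/\varepsilon$, we also get
$$\varepsilon\langle b_n,x_n\rangle\ge\lambda\langle p,x_n\rangle+\lambda\rho\|P^\perp x_n\|-\bar e_n, \tag{14}$$
where $\bar e_n:=\sum_je_n(0,q_j/\varepsilon)$ is summable.

**Step 2: tangent directions.** Let $h_n:=-\frac s{1-\varepsilon}Pv_n$, which tends to $0$. By (3), for large $n$ there is $u_n\in C$ with $Pu_n=h_n$ and $-\langle p,u_n\rangle\le\frac{\kappa'}2\|h_n\|^2$. By (10) and (13),
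$$\langle b_n,x_n\rangle\ge\langle r_n+\lambda p,u_n\rangle\ge\langle r_n,h_n\rangle-\Big(\lambda+\frac{\|r_n\|}\rho\Big)\frac{\kappa'}2\|h_n\|^2 .$$
Consequently, for large $n$,
$$(1-\varepsilon)\langle b_n,x_n\rangle\ge-s\langle r_n,Pv_n\rangle-\tfrac12\ell s^2\delta_n. \tag{15}$$

**Step 3: summation.** Add (14) and (15). Once $s\|r_n\|\le\lambda\rho/2$, we obtain
$$\begin{aligned}\langle r_n,x_n+sv_n\rangle&\ge\lambda\rho\|P^\perp x_n\|+s\langle r_n,P^\perp v_n\rangle-\tfrac12\ell s^2\delta_n-\bar e_n\\&\ge\tfrac{\lambda\rho}2\big(\|P^\perp x_n\|-\|P^\perp x_{n-1}\|\big)-\tfrac12\ell s^2\delta_n-\bar e_n .\end{aligned}$$
Convexity gives $\langle\nabla\Phi(x_n),x_n+sv_n\rangle\ge s(\Phi(x_n)-\Phi(x_{n-1}))$. So the bounded sequence $V_n:=\lambda s\Phi(x_n)+\frac{\lambda\rho}2\|P^\perp x_n\|$ satisfies
$$\langle Dx_n,x_n+sv_n\rangle\ge V_n-V_{n-1}-\tfrac12\ell s^2\delta_n-\bar e_n .$$
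Bound the left side by (4) and (5), and sum over $n_0\le n\le n_1$. All boundary terms are bounded, so
$$\big[2s(1-\alpha)-\ell s^2-(3\alpha-1)\big]\sum_{n=n_0}^{n_1}\delta_n$$
is bounded above independently of $n_1$. The bracket equals $(1-\alpha)^2/\ell-(3\alpha-1)$, which is positive. Hence $\sum_n\delta_n<+\infty$, and Lemma 6 applies. ∎

#### 2.1.2. Weak convergence under a uniform version of (F)

**Theorem 2.** *Let $H$ be any real Hilbert space. Suppose that for every $M>0$,*
$$\sum_n\sup\{e_n(u,q):\ u\in C,\ q\in N_C(u),\ \|u\|,\|q\|\le M\}<+\infty. \tag{U}$$
*Then, for every $\alpha\in[0,1)$, each bounded sequence generated by (IPA) converges weakly to a point of $S$.*

*Proof.* Let $u_n$ be the projection of $x_n$ onto $C$, and put $d_n:=\|x_n-u_n\|$ and $G:=\sup_n\|b_n\|$. When $d_n>0$, apply (11) at $u_n$ with $q_n:=(G+1)(x_n-u_n)/(\lambda d_n)$. This gives $d_n\le e_n(u_n,q_n)$, so $\sum_nd_n<+\infty$ by (U).

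Inequality (10) at $u_{n-1}$ gives $\langle b_n,v_n\rangle\ge-Gd_{n-1}$. By convexity and (5),
$$\lambda(\varphi(x_n)-\varphi(x_{n-1}))\le Gd_{n-1}+\tfrac\alpha2(\delta_{n-1}-\delta_n)-(1-\alpha)\delta_n .$$
Summation yields $\sum_n\delta_n<+\infty$. Since (U) implies (F), Lemma 6 applies. ∎

### 2.2. Divergence analysis

In this subsection $1/3<\alpha<1$, and we put
$$\ell_*:=\frac{(1-\alpha)^2}{3\alpha-1}.$$
Thus (2) fails exactly when $\lambda\kappa\ge\ell_*$.

#### 2.2.1. Divergence at and above the critical curvature

We consider penalties $\beta_n\to+\infty$ such that
$$\{\beta_n\}\text{ is nondecreasing and }\liminf_{n\to\infty}\frac{\beta_{n+m}}{\beta_n}=1\ \text{ for every }m\ge1. \tag{G}$$
Every nondecreasing subexponential sequence, meaning $\beta_n^{1/n}\to1$, satisfies (G). Indeed, otherwise $\beta_{n+m}\ge(1+c)\beta_n$ for some $m$, some $c>0$ and all large $n$.

The orbit will consist of smaller and smaller excursions. During each one, a plane coordinate $\xi$ rotates for a long time, which lets a coordinate $\eta$ travel a unit distance parallel to the solution set. We first construct one excursion.

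**Lemma 8.** *Let $\ell>\ell_*$. There is a constant $A$ such that, for every large integer $N$, some sequence $Y_n=(\xi_n,\eta_n)\in\mathbb C\times[0,1]$, $n\in\mathbb Z$, has the following properties.*

1. *$|\xi_n|\le N^{-1/4}$, and $\xi_n=0$ for $|n|>N^2$.*
2. *$\eta_n=0$ for $n\le0$, $\eta_n=1$ for $n\ge N$, and $|\eta_n-\eta_{n-1}|\le2/N$.*
3. *For all weights $\omega_n\in[1-N^{-2},1]$ and all $n,m$,*
$$\langle\omega_nDY_n-\omega_mDY_m,Y_n-Y_m\rangle\ge-Ae^{-N}, \tag{16}$$
$$\langle D\xi_n,\xi_n\rangle-\frac{|D\xi_n|^2}{2\ell}-3|D\eta_n|\ge-Ae^{-N}. \tag{17}$$

*Proof.* By (6), we can fix $\theta=2\pi/\nu$, with $\nu\ge4$ an integer, so that $\mu:=\mu(\theta)$ satisfies $\operatorname{Re}\mu>|\mu|^2/(2\ell)$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $0\le\chi'\le2$. Define
$$G(\tau):=-\log\cosh\tau+\frac{i\theta}4\tanh\tau,\qquad\xi_n:=N^{-1/4}e^{in\theta+G(n/N)},\qquad\eta_n:=\chi(n/N).$$
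Setting $\xi_n$ to zero for $|n|>N^2$ changes it by at most $2e^{-N}$. It is therefore enough to prove (16) and (17), with right side $0$, for the untruncated sequence.

Write $d_{nm}:=\min\{1,|n-m|/N\}$. Below, $c$ denotes positive constants which, like the constants in $O(\cdot)$, do not depend on $N,n,m$.

**Step 1: separation.** We claim that
$$|\xi_n-\xi_m|\ge c\,d_{nm}\max\{|\xi_n|,|\xi_m|\}. \tag{18}$$
If $n\not\equiv m\pmod\nu$, the angle between $\xi_n$ and $\xi_m$ is at least $\theta/2$, and (18) follows.

Otherwise, suppose that $|\xi_m|\le|\xi_n|$. Then $\xi_m=e^w\xi_n$ with $w=G(m/N)-G(n/N)$. The point $w$ lies in the half-strip $\operatorname{Re}w\le0$, $|\operatorname{Im}w|\le\pi/2$, on which $|1-e^w|\ge c\min\{1,|w|\}$. It remains to check that
$$|G(\tau)-G(\tau')|\ge c\min\{1,|\tau-\tau'|\}.$$
If $\tau,\tau'\ge1$ or $\tau,\tau'\le-1$, the real part of $G$ gives this. In the other cases, the interval between $\tau$ and $\tau'$ meets $[-2,2]$ in length at least $\min\{1,|\tau-\tau'|\}$, and the imaginary part gives it.

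**Step 2: the rotation.** We have $D\xi_n=M_n\xi_n$, where $M_n:=M(n/N)$ and
$$M(\tau):=-1+(1+\alpha)e^{-i\theta+G(\tau-1/N)-G(\tau)}-\alpha e^{-2i\theta+G(\tau-2/N)-G(\tau)}.$$
Since $G'$ and $G''$ are bounded, both $M-\mu$ and $M'$ are $O(1/N)$. Also $|\omega_n-\omega_m|\le d_{nm}/N$. Hence
$$\omega_nM_n=\mu+O(1/N),\qquad\omega_nM_n-\omega_mM_m=O(d_{nm}/N).$$
By (18),
$$\omega_nD\xi_n-\omega_mD\xi_m=\mu(\xi_n-\xi_m)+O(|\xi_n-\xi_m|/N).$$
For large $N$ we conclude that
$$\langle\omega_nD\xi_n-\omega_mD\xi_m,\xi_n-\xi_m\rangle\ge c|\xi_n-\xi_m|^2,\qquad\langle D\xi_n,\xi_n\rangle-\frac{|D\xi_n|^2}{2\ell}\ge c|\xi_n|^2. \tag{19}$$

**Step 3: the drift.** Since $\chi'$ and $\chi''$ are bounded, we obtain in the same way
$$D\eta_n=O(1/N),\qquad(\omega_nD\eta_n-\omega_mD\eta_m)(\eta_n-\eta_m)=O(d_{nm}^2/N).$$
Moreover, $D\eta_n=0$ unless $0\le n\le2N$, and in that range $|\xi_n|^2\ge cN^{-1/2}$. So whenever one of these two terms is nonzero, the corresponding term in (19) is at least $cN^{-1/2}$ or, by (18), at least $c\,d_{nm}^2N^{-1/2}$. For large $N$ it dominates, which proves (16) and (17). ∎

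We now join the excursions. A further coordinate, decreasing slowly to zero, absorbs the errors $Ae^{-N}$. It also allows the orbit to wait until the penalty is almost constant.

**Proposition 1.** *Assume (G). There are points $X_n=(z_n,\eta_n)\in\mathbb R^3\times[0,1]$, $n\ge0$, with $X_0=X_1$, and positive numbers $\ell_n\to\ell_*$, with the following properties.*

*(a) $z_n\to0$, and the set of cluster points of $\{\eta_n\}$ is $[0,1]$.*

*(b) $\langle\gamma_n^{-1}DX_n-\gamma_m^{-1}DX_m,X_n-X_m\rangle\ge0$ for all $n,m\ge2$.*

*(c) $Dz_n\ne0$ and $\langle Dz_n,z_n\rangle>\|Dz_n\|^2/(2\ell_n)+3|D\eta_n|$ for all $n\ge2$.*

*Proof.* We write $z_n=(\xi_n,c_n)\in\mathbb C\times\mathbb R$ and $Y_n=(\xi_n,\eta_n)$, and set $Y_0=Y_1=0$.

**Step 1: the coordinate $c_n$.** We will split the indices $n\ge2$ into consecutive finite intervals $I_1,I_2,\dots$ and choose $F_n>0$ with $\sum_{n\in I_k}F_n=2^{-k}$. We then put
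$$s_1:=0,\qquad s_n:=\alpha s_{n-1}+F_n,\qquad c_n:=\sum_{m>n}s_m.$$
Whatever the choices, $Dc_n=F_n$, $c_0=c_1=1/(1-\alpha)$, $c_n\downarrow0$, and
$$c_n\ge2^{-k}\quad(n\in I_k),\qquad c_n-c_m\ge\max\{F_m,\alpha F_n\}\quad(2\le n<m). \tag{20}$$
Only these facts about $c_n$ are used below.

**Step 2: construction of $I_k$.** Suppose that $Y_n$ and $F_n$ are defined on $I_1,\dots,I_{k-1}$. Put $\ell:=\ell_*+1/k$; this will be the value of $\ell_n$ on $I_k$. Let $N\ge k$ be large, and put $W:=2N^2+3$.

By (G), there is a first unused index $a$ with $\gamma_a\ge(1-N^{-2})\gamma_{a+W}$. Let $J:=\{a,\dots,a+W-1\}$, and let $I_k$ consist of all unused indices up to the end of $J$.

Write $\Gamma:=\sum_{n\in I_k}\gamma_n$. For $n\in I_k\setminus J$ we have $n+W\in I_k$ and $\gamma_n<(1-N^{-2})\gamma_{n+W}$. Hence $\Gamma-\sum_J\gamma_n\le(1-N^{-2})\Gamma$. Since $\gamma_a\le\gamma_n\le2\gamma_a$ on $J$, it follows that
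$$W\gamma_a\le\Gamma\le2N^2W\gamma_a .$$

Put $h_n:=2$ on $I_k\setminus J$ and $h_n:=2-(n-a+1)/W$ on $J$. Define $F_n:=rh_n\gamma_n/\gamma_a$, with $r$ chosen so that $\sum_{I_k}F_n=2^{-k}$. Then
$$\frac{2^{-k}}{4N^2W}\le r\le\frac{2^{-k}}W,\qquad F_n\le4r\ \text{ on }I_k,\qquad F_n\ge r\ \text{ on }J. \tag{21}$$
Thus $r\to0$ as $N\to\infty$, but only polynomially fast.

For $n\in I_k$, let $Y_n$ be the term of index $n-a-N^2$ of the sequence in Lemma 8. If $k$ is even, replace $\eta$ by $1-\eta$, which preserves (16) and (17). This formula agrees with the two values preceding $I_k$, because each interval ends with two indices at which $\xi=0$ and $\eta$ has its final value. So (16) and (17) hold on $I_k$. On $I_k\setminus J$, the sequence $Y_n$ is constant and $DY_n=0$.

**Step 3: property (b) within $I_k$.** Let $n<m$ lie in $I_k$. If $m\notin J$, the expression in (b) is zero. If $m\in J$, apply (16) with weights $\gamma_a/\gamma_j$ for $j\in J$; the weights elsewhere are irrelevant. By (20) and (21), the expression in (b), multiplied by $\gamma_a$, is at least
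$$-Ae^{-N}+r(h_n-h_m)(c_n-c_m)\ge-Ae^{-N}+r^2/W.$$
This is positive for large $N$.

**Step 4: property (c).** For large $N$, (20) and (21) give
$$F_nc_n-\frac{F_n^2}{2\ell}\ge2^{-k-1}F_n>0\qquad(n\in I_k).$$
This proves (c) on $I_k\setminus J$. On $J$, the right side is at least $2^{-k-1}r>Ae^{-N}$, and (17) gives (c). In the same way, $\alpha r^2>Ae^{-N}$ gives
$$\varepsilon_n:=\langle D\xi_n,\xi_n\rangle-|D\eta_n|+\alpha F_n^2>0\qquad(n\in I_k).$$

**Step 5: property (b) between intervals.** Let $n$ belong to an earlier interval, and let $m\in I_k$. By (20),
$$\langle DX_n,X_n-X_m\rangle\ge\varepsilon_n-|D\xi_n|N^{-1/4}.$$
Also $\|DX_m\|=O(N^{-1/4})$ and $\gamma_m\ge\gamma_n$, while $\|X_n-X_m\|$ is bounded in terms of $\alpha$ alone. So the expression in (b), multiplied by $\gamma_n$, is at least $\varepsilon_n-O(N^{-1/4})$. There are finitely many earlier indices $n$, so this is positive for all of them when $N$ is large.

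Fixing such an $N$ completes the induction. Since $N\ge k$, we have $z_n\to0$ and $\eta_n-\eta_{n-1}\to0$. As $\eta_n$ takes both values $0$ and $1$ infinitely often, (a) follows. ∎

**Theorem 3.** *Let $1/3<\alpha<1$ and $\lambda,\kappa>0$ satisfy $\lambda\kappa(3\alpha-1)\ge(1-\alpha)^2$. Let $\beta_n\to+\infty$ satisfy (G). Then there are a closed ball $K\subset\mathbb R^5$, a Lipschitz skew-symmetric equilibrium bifunction $f$ on $K$, and a linear function $\varphi$ of norm one, such that:*

1. *(F) holds, each series having only finitely many nonzero terms;*
2. *$S$ is a segment, and each point of its relative interior is nondegenerate with curvature $\kappa$;*
3. *for some $x_0=x_1\in K$, the cluster points of the sequence generated by (IPA) form a segment of length one.*

*Proof.* Write points of $\mathbb R^5$ as $(z,\eta,t)\in\mathbb R^3\times\mathbb R\times\mathbb R$, and let $\varphi(z,\eta,t):=t$. With the orbit of Proposition 1, set
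$$x_n:=(z_n,\eta_n,0),\qquad\text{so that}\qquad b_n=(Dz_n,D\eta_n,-\lambda).$$
Put $\tau_n:=\|Dz_n\|^2/(2\ell_n)+2|D\eta_n|$ and define
$$Q_\kappa:=\{(z,\eta,t):\ |\eta|\le2,\ \tfrac\kappa2\|z\|^2\le t\le1\},\qquad C:=\{y\in Q_\kappa:\ \langle b_n,y\rangle\le\tau_n\ \ \forall n\ge2\}.$$

**Step 1: the geometry of $C$.** Let $\Sigma:=\{0\}\times[-2,2]\times\{0\}$. Since $Dz_n\ne0$, each inequality $\langle b_n,y\rangle\le\tau_n$ is strict on $\Sigma$. If $\kappa'>\kappa$ and $y\in Q_{\kappa'}$, then
$$\langle b_n,y\rangle\le\frac{\|Dz_n\|^2}{2\lambda\kappa'}+2|D\eta_n|.$$
This is at most $\tau_n$ for all but finitely many $n$, because $\ell_n\to\ell_*<\lambda\kappa'$. Hence each $\kappa'>\kappa$ admits a neighborhood $V$ of $\Sigma$ with
$$Q_{\kappa'}\cap V\subset C\subset Q_\kappa .$$
It follows that $\operatorname{argmin}_C\varphi=\Sigma$. At $u=(0,\eta,0)$ with $|\eta|<2$, these inclusions give $N_C(u)=-\mathbb R_+\nabla\varphi$ and $\kappa\le\kappa(u)\le\kappa'$. So $u$ is nondegenerate and $\kappa(u)=\kappa$.

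**Step 2: the bifunction.** Let $K$ be a closed ball containing $C$ and all $x_n$ in its interior. We check the assumptions of Lemma 4 for $B_n:=b_n/\gamma_n$, $n\ge2$.

Assumption 1 is property (b), because the last coordinate of $x_n$ is constant. Assumption 2 follows from (c), which gives $\langle b_n,x_n\rangle>\tau_n\ge\sigma_C(b_n)$.

For assumption 3, if $q\in-\mathbb R_+\nabla\varphi$, then $\langle q,x_n\rangle=0=\sigma_C(q)$. For any other $q$, each cluster point $u$ of $\{x_n\}$ satisfies $q\notin N_C(u)$, that is, $\langle q,u\rangle<\sigma_C(q)$. By compactness, $\langle q,x_n\rangle<\sigma_C(q)$ for large $n$.

Lemma 4 now provides $f$ with $S_f=C$ and assertion 1. Inequality (7) is (9), so $\{x_n\}$ is generated by (IPA). By (a), its cluster set is $\{0\}\times[0,1]\times\{0\}$. ∎

In this example $S_f\subset\operatorname{int}K$, so the qualification condition of [7] holds. Every hypothesis of the weak convergence theorem of [7] is thus satisfied, except $\alpha<1/3$.

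Theorems 1 and 3 combine as follows.

**Corollary 1.** *Fix $\lambda>0$, $\kappa\ge0$, $\alpha\in[0,1)$ and penalties $\beta_n\to+\infty$ satisfying (G). Consider all finite-dimensional problems with compact $K$ that satisfy the standing assumptions and (F), and that have a nondegenerate solution of curvature at most $\kappa$. Then (IPA) converges on all of them, from all starting points, if and only if*
$$\alpha<\alpha_*(\lambda\kappa),\qquad\text{where}\quad\alpha_*(\ell):=\frac{2+3\ell-\sqrt{9\ell^2+8\ell}}2 .$$

*Proof.* On $[0,1)$, this inequality is equivalent to (2). If it fails, then $\kappa>0$ and $\alpha>1/3$, so Theorem 3 applies. ∎

The function $\alpha_*$ decreases from $\alpha_*(0)=1$ to the limit $1/3$. For example, $\alpha_*(1/9)=2/3$ and $\alpha_*(1/2)=1/2$. The constant in [7] is therefore the best one that does not depend on $\lambda\kappa$.

#### 2.2.2. Divergence in infinite dimension

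Finite dimension is essential in Theorem 1. In the next example, the unique solution is interior to $S_f$, so there is no curvature at all.

**Theorem 4.** *Let $1/3<\alpha<1$ and $\lambda>0$. There are $\rho,\varepsilon>0$ with the following property. If $\beta_n\to+\infty$ and $|\log(\beta_{n+1}/\beta_n)|\le\varepsilon$ for all $n$, then there is a Lipschitz monotone equilibrium bifunction $f$ on a ball of a separable Hilbert space such that:*

1. *$S_f$ is the closed ball of radius $2$ about the origin, and (F) holds;*
2. *for $\varphi=\frac\rho2\|\cdot\|^2$, some sequence generated by (IPA) has no weak limit.*

*Proof.* By (6), there are $\theta_0\in(0,1)$ and $\rho>0$ with $\operatorname{Re}\mu\ge2\lambda\rho$ on $I:=[\theta_0/2,\theta_0]$. Let $H:=L^2(I;\mathbb C)\times\mathbb C$, with normalized Lebesgue measure, regarded as a real space. Fix $R\ge1$ with $\lambda\rho R>8$, and set
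$$x_n:=\big(\theta\mapsto Re^{in\theta},\ e^{in\theta_0}\big).$$
The first component tends weakly to $0$, and the second has no limit.

We have $b_n=Ax_n$, where $A$ multiplies the two components by $\mu(\theta)-\lambda\rho$ and $\mu(\theta_0)-\lambda\rho$. Thus $\|A\|\le4$ and $\langle Ax,x\rangle\ge\lambda\rho\|x\|^2$.

We apply Lemma 4 with $B_n:=b_n/\gamma_n$, where $C$ and $K$ are the closed balls of radii $2$ and $R+2$. Assumption 2 holds because $\lambda\rho\|x_n\|^2>8\|x_n\|\ge2\|b_n\|$. Assumption 3 holds because $\limsup_n\langle q,x_n\rangle\le\|q\|$.

For assumption 1, note that $\langle b_n,x_n-x_{n+k}\rangle$ depends only on $k\in\mathbb Z$. Call it $w(k)$. We need
$$w(k)+\frac{\gamma_n}{\gamma_{n+k}}\,w(-k)\ge0\qquad\forall k\ge1 .$$
The Riemann–Lebesgue lemma gives $\liminf_{|k|\to\infty}w(k)\ge\lambda\rho R^2-4>0$, which settles all large $k$. For each of the finitely many remaining $k$,
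$$w(k)+w(-k)\ge\lambda\rho\|x_k-x_0\|^2>0.$$
So the required inequality holds if $\varepsilon$ is small enough. Lemmas 4 and 5 finish the proof. ∎

## 3. Application to smooth, polyhedral and saddle point constraints

### 3.1. Smooth and polyhedral solution sets

**Corollary 2.** *Under the standing assumptions, let $K\subset\mathbb R^d$ be compact and let (F) hold. Then (IPA) converges to a solution in each of the following cases.*

1. *$S$ is a singleton, or $S$ meets the relative interior of $S_f$, or $S_f$ is a polytope. Here every $\alpha\in[0,1)$ is allowed.*
2. *$S_f$ has nonempty interior, its boundary is $C^2$ near some $u\in S$ with $\nabla\varphi(u)\ne0$, and its largest principal curvature $k_{\max}$ at $u$ satisfies*
$$\lambda\,k_{\max}\|\nabla\varphi(u)\|\,(3\alpha-1)<(1-\alpha)^2 .$$

*Proof.* The singleton case is Lemma 7. At a solution $u$ in the relative interior of $C$, the cone $N_C(u)$ is a subspace, and $u+h\in C$ for small $h\in T$. So $u$ is nondegenerate with $\kappa(u)=0$, and Theorem 1 applies.

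Now let $C$ be a polytope. Let $E$ be a face, and let $N_E$ be the normal cone at its relative interior points. On $E\times N_E$, the product $\langle q,u\rangle$ does not depend on $u$, so $e_n$ is jointly convex there. Its maximum over the polytope $E\times(N_E\cap[-M,M]^d)$ is therefore attained at one of finitely many vertices. Thus (F) implies (U), and Theorem 2 applies.

In case 2, $N_C(u)=-\mathbb R_+\nabla\varphi(u)$, so $u$ is nondegenerate. Writing the boundary as a graph over $T$ in (3) gives $\kappa(u)=k_{\max}\|\nabla\varphi(u)\|$. Theorem 1 applies again. ∎

In case 2, every $\alpha<1$ becomes admissible once the step is small enough. Case 1 covers the saddle function $u^2(1+v)$ on $[0,1]^2$ considered in [7]. There, for any differentiable convex objective and $\sum1/\beta_n<+\infty$, the range $\alpha<1/3$ extends to $\alpha<1$.

### 3.2. Minimization over a set of saddle points

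A convex-concave function $L$ on $U\times V$ defines the bifunction
$$f_L((u,v),(u',v')):=L(u',v)-L(u,v'),$$
whose equilibria are the saddle points of $L$. This extra structure does not improve the threshold.

**Corollary 3.** *Under the assumptions of Theorem 3, there are a closed ball $K\subset\mathbb R^5$, a Lipschitz convex-concave function $L$ on $K\times K$ and a linear objective with the following properties. The bifunction $f_L$ satisfies (F), some solution is nondegenerate with curvature $\kappa$, and some sequence generated by (IPA) does not converge.*

*Proof.* Take $K,f,C,\varphi,\{x_n\}$ from Theorem 3, and put $L(u,v):=f(v,u)$. By skew-symmetry, $L$ is convex-concave and
$$f_L((u,v),(u',v'))=f(v,u')+f(u,v').$$
Thus every point of $C\times C$ is a saddle point. The choices $v'=u$ and $u'=v$ show that there are no others. Moreover,
$$\mathcal F_{f_L}((u,v),(p,q))=\mathcal F_f(v,p)+\mathcal F_f(u,q),$$
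so (8) gives (F).

Take the objective $\varphi(u)+\varphi(v)$. The normal cone of $C\times C$ at the origin is a product of two rays, and the infimum in (3) splits into a sum. Hence the origin is a nondegenerate solution with curvature $\kappa$. Finally, adding two copies of (9) shows that $\{(x_n,x_n)\}$ is generated by (IPA). ∎

## 4. Concluding remarks

For convex minimization over a monotone equilibrium set, with a constant step and under (F), inequality (2) is the exact convergence criterion on the finite-dimensional class of Corollary 1. The bound $1/3$ is its limit as the curvature tends to infinity. Theorem 2 identifies the source of the obstruction: (F) controls each normal direction separately, while a curved set has infinitely many of them.

The criterion is exact for a class of problems, and an individual problem may tolerate more inertia. We have not treated degenerate solutions on curved sets or unbounded trajectories. The finite-dimensional counterexample does not cover geometrically growing penalties, and we do not claim that dimension five is minimal.
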